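# Adam Can Spike Without Crossing Its Stability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss spikes in Adam are usually attributed to the top eigenvalue of the preconditioned Hessian passing $2/\eta$, a threshold derived by freezing the preconditioner. We show that this crossing is not necessary, even for full-batch Adam with a constant learning rate and no bias correction on a convex quadratic. For $\beta_1=0.9$ and every $\beta_2\in[0.85,0.99]$, we construct quadratics of dimension $O(T)$, with prescribed initial moments, on which the loss grows geometrically for $T$ steps. Both the top eigenvalue and the gradient-directional curvature stay below the threshold throughout. At $\beta_2=0.95$ the loss grows by more than 8% per step. If also $\beta_2>0.9$ and $\varepsilon>0$, a larger construction starts from zero moments and keeps the top eigenvalue below the threshold from the first step to the end of the rise. We also bound how far the failure can go. When $(1-\beta_1)^3\ll1-\beta_2\ll1$, the fastest sustained growth below the threshold has rate $\Theta((1-\beta_2)^{1/3})$, and we determine the safety margin that excludes unbounded spikes within an asymptotic factor of two. The default pair $(0.9,0.999)$ is not covered by our examples.

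## 1 Introduction

A training run with Adam (Kingma & Ba, 2015) can lose much of its progress within a few hundred steps. Such loss spikes raise a practical question: is there a quantity that, while it stays in a safe range, guarantees that no spike is under way?

Bai et al. (2025) propose a candidate. In their account, the second moment $v_t$ stops following the squared gradient and decays. The top eigenvalue of the preconditioned Hessian $\hat H_t$ then passes $2/\eta$, the curvature along the gradient follows, and the loss rises. They prove this sequence for a one-dimensional model without momentum, observe it in neural networks, and recommend lowering $\beta_2$. To include momentum, they treat $v_t$ as frozen because it moves more slowly than the other variables. **Whether a large spike requires a threshold crossing once momentum is present is left unproved.**

In this work we show that it does not, at the very values of $\beta_2$ that are recommended against spikes. A rotating gradient leaves a rotating pattern in $v_t$, and this pattern feeds energy into the momentum. Ordinarily the growing gradient would raise $v_t$ and end the process. We offset this with a relay of coordinates whose second moments decay into the relevant range one after another. The spectrum of $\hat H_t$ then stays constant while the loss grows exponentially.

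Our contributions are as follows.

(i) For $\beta_1=0.9$ and $0.85\le\beta_2\le0.99$, we construct quadratics and initial moments for which the loss rises by any prescribed factor while both predictors of Bai et al. stay below $2/\eta$ (see Sec. 4 and Thm. 5.1).

(ii) For $\beta_1=0.9$, $0.9<\beta_2\le0.99$ and $\varepsilon>0$, we obtain such a rise from zero moments, with no crossing by the top eigenvalue before or during it (see Thm. 5.2).

(iii) We prove limits on the margin, speed and dimension of these spikes. The first two match the construction up to constants when $(1-\beta_1)^3\ll1-\beta_2\ll1$. The third matches it when $\varepsilon=0$ and $\beta_2>\beta_1^2$ (see Sec. 6).

## 2 Related Works

**Edge of Stability.** Cohen et al. (2022) derived the threshold for Adam with a frozen preconditioner and observed that full-batch training stays near it. The closest rigorous work is that of Fong & Yang (2026). For rank-one quadratics and $\beta_2>\beta_1^2$, they use an adaptive Lyapunov function to prove contraction below an explicit cutoff. They also find orbits of period four below the threshold when $\varepsilon=0$, $\beta_1\ge\sqrt2-1$ and $\beta_2\le\beta_1^2$. **Those orbits have bounded loss, and at $\beta_1=0.9$ they require $\beta_2\le0.81$.**

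**Convergence Analysis of Adam.** Reddi et al. (2018) gave online counterexamples to convergence. Bock & Weiß (2019) studied two-cycles on quadratics, and Loh et al. (2026) analyzed RMSProp beyond its stability threshold. Barakat & Bianchi (2021) used an energy function for continuous-time Adam under a condition corresponding to $\beta_2\ge\beta_1^4$, which reappears in Sec. 6.

**Loss Spike Analysis.** Ma et al. (2022) described spiking and oscillating regimes. Tang et al. (2026) found numerically that repeated threshold crossings on a scalar quadratic stop near a cubic curve in $(1-\beta_1,1-\beta_2)$. The same cubic scale bounds the range of our construction. Ghosh (2026) studied transient amplification by a non-normal linearization and conjectured a link to spikes. **We prove amplification by an unbounded factor for the nonlinear algorithm at fixed hyperparameters.**

**Borrowed Ideas.** Stable frozen spectra do not imply stability of a time-varying linear system, and the classical counterexample also uses rotation (Markus & Yamabe, 1960). Goujaud et al. (2023) used planar rotating orbits against the heavy-ball method. Our task is to make Adam generate the harmful rotation itself and sustain it as the gradient grows. We pass to finite dimension by the convexity argument behind Tchakaloff's theorem (Bayer & Teichmann, 2006).

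## 3 The Frozen-Time Criterion for Adam

**Adam Algorithm.** Let $L(\theta)=\frac12\theta^\top H\theta$ on $\mathbb R^d$ and $g_t=H\theta_t$. Fix $\beta_1,\beta_2\in(0,1)$, $\eta>0$ and $\varepsilon\ge0$. From a start $(\theta_0,m_{-1},v_{-1})$, Adam computes
$$
\begin{gathered}
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
\theta_{t+1}=\theta_t-\eta D_tm_t,\qquad D_t=\operatorname{diag}(\sqrt{v_t}+\varepsilon)^{-1}.
\end{gathered}\tag{1}
$$
We omit bias correction unless stated otherwise, and we write
$$a=1-\beta_1,\qquad b=1-\beta_2,\qquad \kappa=\frac{1-\beta_1}{1+\beta_1}.$$

**Two Predictors.** Bai et al. compare $2/\eta$ with two quantities:
$$
\lambda_{\max}(\hat H_t)\quad\text{and}\quad\lambda_{\rm grad}(\hat H_t)=\frac{g_t^\top\hat H_tg_t}{|g_t|^2},\qquad\text{where }\hat H_t=\kappa D_tH.\tag{2}
$$
We call $w_t=\frac\eta2\lambda_{\max}(\hat H_t)$ the *level*, so the threshold is $w_t=1$.

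**Sub-Threshold Spikes.** A *$(\rho,w)$-spike of length $T$* is a run with
$$L(\theta_{t+1})>\rho L(\theta_t)\quad(0\le t<T),\qquad w_t<w\quad(0\le t\le T).$$
This describes the rise of the loss. We make no claim about its later recovery.

A huge initial momentum would raise the loss trivially. For $H\succ0$ we therefore call a start *admissible* if $\theta_0\ne0$, $\sqrt{v_{-1}}+\varepsilon>0$ and
$$m_{-1}^\top H^{-1}m_{-1}\le\theta_0^\top H\theta_0 .$$

**Alternating Coordinates.** Suppose $H=JJ^\top$ and $m_{-1}$ lies in the range of $J$. Put
$$x_t=(-1)^tJ^\top\theta_t,\qquad m_t=(-1)^t\kappa Jy_t,\qquad W_t=\tfrac{\eta\kappa}2J^\top D_tJ.$$
Then $L(\theta_t)=\frac12|x_t|^2$ and $w_t=\lambda_{\max}(W_t)$, and (1) becomes
$$
y_t+\beta_1y_{t-1}=(1+\beta_1)x_t,\qquad x_{t+1}+x_t=2W_ty_t.\tag{3}
$$
Without momentum, $x_{t+1}=(2W_t-I)x_t$, so the loss cannot increase while $w_t\le1$. Our examples therefore need momentum, and they do not contradict the one-dimensional theorem of Bai et al.

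## 4 A Spike Mechanism Below the Threshold

### 4.1 A Rotating Gradient Creates a Rotating Preconditioner

Take $J$ with two columns and identify $\mathbb R^2$ with $\mathbb C$. We look for a growing spiral
$$x_t=z^t,\qquad y_t=Fz^t,\qquad z=qe^{i\nu},\qquad F=\frac{1+\beta_1}{1+\beta_1/z},$$
with $q>1$ and $0<\nu<\pi$. It satisfies the first equation of (3), and its loss is $\frac12q^{2t}$. Define
$$\kappa_0=\frac{q-1}{q+1},\qquad\kappa_1=\frac{q-\beta_1}{q+\beta_1},\qquad\kappa_2=\frac{q^2-\beta_2}{q^2+\beta_2},$$
$$\psi_0=\arctan(\kappa_0\tan\tfrac\nu2),\qquad\psi_1=\arctan(\kappa_1\tan\tfrac\nu2),\qquad\psi_2=\arctan(\kappa_2\cot\nu).$$
Then
$$\frac{1-\beta_2/q^2}{1-\beta_2/z^2}=\frac{\kappa_2e^{i\nu}}{\kappa_2\cos\nu+i\sin\nu}=-re^{i(\nu+\pi/2+\psi_2)},\qquad r=\frac{\kappa_2\cos\psi_2}{\sin\nu}\in(0,1).$$
Consider a coordinate whose row of $J$ is $e_\phi=(\cos\phi,\sin\phi)$. Summing two geometric series gives its second moment along the spiral:
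$$
U_t(\phi)=b\sum_{l\ge0}\beta_2^l\,(e_\phi^\top x_{t-l})^2=\frac{b\,q^{2t}}{2(1-\beta_2/q^2)}\bigl(1-r\cos(2\phi-\Theta_t)\bigr),\tag{4}
$$
where $\Theta_t=2\nu t+\nu+\frac\pi2+\psi_2$. When $\nu$ and $\psi_2$ are small, the second moment is lowest about $45^\circ$ ahead of $x_t$. The preconditioner therefore pushes along the rotation.

### 4.2 A Relay of Coordinates Keeps the Spectrum Fixed

A coordinate may also carry an old contribution $c\beta_2^t$ to its second moment, with $c>0$. This is the autonomous decay identified by Bai et al. For now take $\varepsilon=0$ and a continuum of coordinates indexed by $(\phi,c)$:
$$
W_t=n\int_0^\pi\!\!\int_0^\infty\frac{e_\phi e_\phi^\top}{\sqrt{c\beta_2^t+U_t(\phi)}}\,c^{-p-1/2}\,dc\,d\phi,\qquad p=\frac{\ln(1/\beta_2)}{2\ln(q^2/\beta_2)}\in(0,\tfrac12).\tag{5}
$$
Here $n>0$ is free. The integral in $c$ is a convergent Beta integral, equal to a constant times $\beta_2^{-(1/2-p)t}U_t(\phi)^{-p}$. Our choice of $p$ gives $\beta_2^{-(1/2-p)}q^{-2p}=1$. **The decay of the old contributions exactly cancels the growth of the gradient.**

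Since $e_\phi e_\phi^\top\xi=\frac12(\xi+e^{2i\phi}\bar\xi)$, we obtain
$$
W_t\xi=f\,(\xi+\chi e^{i\Theta_t}\bar\xi),\qquad\chi=\frac{\int_0^\pi\cos\phi\,(1-r\cos\phi)^{-p}\,d\phi}{\int_0^\pi(1-r\cos\phi)^{-p}\,d\phi}\in(0,1),\tag{6}
$$
with $f$ proportional to $n$. The eigenvalues of $W_t$ are $f(1\pm\chi)$ at every step.

### 4.3 The Resonance Condition

It remains to satisfy the second equation of (3). Put
$$\Psi=\psi_0+\psi_1,\qquad\Delta=\psi_2+2\psi_1,\qquad q_\pm=\frac{q\pm\beta_1/q}{1+\beta_1}.$$

**Proposition 4.1** (see App. A.1 for proof). *Suppose $\Psi<\pi/2$, $|\Delta|<\pi/2$ and*
$$\chi\cos(\Delta-\Psi)=\sin\Psi.\tag{7}$$
*Then for a suitable $n>0$, the spiral and the matrices (5) solve (3) at all integer times, at the constant level*
$$w_*=\frac12\Bigl(1+q_+\cos\nu+q_-\sin\nu\,\frac{1+\sin\Delta}{\cos\Delta}\Bigr).\tag{8}$$

We call a pair $(\rho,w)$ with $\rho>1\ge w$ *resonant* for $(\beta_1,\beta_2)$ if some $(q,\nu)$ satisfies these hypotheses with $q^2>\rho$ and $w_*<w$.

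**Proposition 4.2** (see App. A.2 for proof).

*(i) For $\beta_1=0.9$, the following pairs are resonant.*

| $\beta_2$ | growth factor $\rho$ | level $w$ |
|---|---|---|
| $[0.95,\,0.99]$ | $1.02$ | $0.9994$ |
| $[0.90,\,0.95]$ | $1.08$ | $0.994$ |
| $[0.85,\,0.90]$ | $1.10$ | $0.979$ |

*(ii) For each $\gamma\in(0,1)$ there is $C_\gamma$ with the following property. If $C_\gamma b^{2/3}\le\delta\le1-\gamma$ and $\delta<b/(8a)$, then the pair*
$$\rho=1+\frac b{8\delta}-a,\qquad w=1-(1-\gamma)\delta$$
*is resonant.*

**Remark 4.3 (Separation of Time Scales Is Not Enough).** Part (ii) applies to $b=a^2$ with $a$ small. There the memory of $v_t$ is arbitrarily many times longer than that of $m_t$. At the other extreme, if $b\ge8a$ and $b\to0$, part (ii) gives resonant pairs at any fixed level $w\in(0,1]$.

## 5 Sub-Threshold Spikes of Any Height

Finitely many coordinates can replace the continuum.

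**Theorem 5.1 (Both Predictors Miss the Spike;** see App. A.3 for proof**).** *Let $(\rho,w)$ be resonant. For every $T\ge1$, $\eta>0$ and $\varepsilon\ge0$, there are a dimension $d\le3T+7$, a matrix $H\succ0$ and an admissible start from which Adam has a $(\rho,w)$-spike of length $T$. Moreover,*
$$\lambda_{\rm grad}(\hat H_t)<2w/\eta\qquad(0\le t\le T).$$
*These conclusions persist under small changes of $H$ and of the start. They also hold with bias correction if the step counter starts at a sufficiently large value.*

For example, at $(\beta_1,\beta_2)=(0.9,0.95)$ the loss can grow a millionfold in 180 steps, in dimension at most 547. The sustained predictor of Bai et al. is at most $\lambda_{\rm grad}(\hat H_t)$, so it also stays below the threshold.

Theorem 5.1 prescribes the initial moments. On a larger quadratic, Adam builds the necessary moments itself.

**Theorem 5.2 (A Run from Zero Moments;** see App. A.4 for proof**).** *Let $\beta_1<\beta_2$, and let $(\rho,w)$ be resonant with*
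$$w>\bar w:=\frac12+\frac{\sqrt{\beta_1}}{1+\beta_1}.$$
*For every $T\ge1$, $\eta>0$ and $\varepsilon>0$, there are $H\succ0$, $\theta_0$ and $N\ge T$ such that the run (1) with $m_{-1}=v_{-1}=0$ satisfies*
$$w_t<w\quad(0\le t\le N),\qquad L(\theta_{t+1})>\rho L(\theta_t)\quad(N-T\le t<N).$$

At $\beta_1=0.9$ we have $\bar w<0.99931$. The theorem thus applies to every $\beta_2\in(0.9,0.99]$, with $w=0.9994$ and the growth factors of Prop. 4.2(i).

## 6 Limits on Sub-Threshold Spikes

The threshold still carries information. Put $\mu=\beta_2^{-1/2}-1$, which is about $b/2$.

**Theorem 6.1 (Margin, Speed and Dimension;** see App. A.5 for proof**).** *Let $H\succ0$, let the start be admissible, and suppose $w_t\le1$ for $0\le t\le T$.*

*(i) If $w_t\le1-\delta$ for $0\le t\le T$ and some $\delta>0$, then*
$$\frac{L(\theta_T)}{L(\theta_0)}\le\Bigl(1+\frac4{\kappa^2\delta}\Bigr)\max\Bigl\{1,\ \beta_1^2\Bigl(1+\frac\mu\delta\Bigr)\Bigr\}^T.$$
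*In particular, the ratio is bounded independently of $T$ and $d$ when $\delta\ge\delta_{\rm safe}:=\beta_1^2\mu/(1-\beta_1^2)$.*

*(ii) If $\beta_2>1/4$, then*
$$\frac{L(\theta_T)}{L(\theta_0)}\le\Bigl(1+\frac4{\kappa^2\mu^{2/3}}\Bigr)\Bigl(\frac{(1+\mu^{1/3})^2}{1-\mu^{1/3}}\Bigr)^T.$$

*(iii) Suppose $\varepsilon=0$, $\beta_2>\beta_1^2$, and $|m_{-1}|\le M\sqrt{v_{-1}}$ coordinatewise, where $M^2=a^2/(b(1-\beta_1^2/\beta_2))$. If the loss grows by a factor of at least $\rho>1$ at each of the $T$ steps, then $d\ge c\,T$ for some $c=c(\beta_1,\beta_2,\rho)>0$.*

The moment condition in (iii) holds after any gradient history from zero moments, and it holds in Theorem 5.1. So for $\varepsilon=0$ and $\beta_2>\beta_1^2$, the dimension in that theorem has the optimal order. In this setting a model of fixed dimension cannot sustain the growth for arbitrarily long.

Two numbers summarize the results. Let $\delta^*$ be the infimum of the margins $\delta\in(0,1]$ for which $w_t\le1-\delta$ throughout a run bounds $L(\theta_T)/L(\theta_0)$ uniformly in $T$, $H$ and the admissible start. Let $\rho^*$ be the supremum of the $\rho$ for which $(\rho,1)$-spikes of every length exist from admissible starts.

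**Corollary 6.2** (see App. A.5 for proof). *As $b\to0$ with $b/a^3\to\infty$,*
$$(1-o(1))\min\Bigl\{1,\frac b{8a}\Bigr\}\le\delta^*\le(1+o(1))\frac b{4a},\qquad\rho^*=1+\Theta(b^{1/3}).$$

**Remark 6.3 (Comparison with the Known Cutoff).** As $\varepsilon\to0$, the rank-one cutoff of Fong & Yang (2026) corresponds to the margin $\beta_1\mu/(1-\beta_1)$. The margin $\delta_{\rm safe}$ is less than half of this and applies to every $H\succ0$. It is below 1 whenever $\beta_2>\beta_1^4$. At $\beta_1=0.9$, it is about 0.2% for $\beta_2=0.999$ and 11% for $\beta_2=0.95$.

## 7 Conclusion and Discussion

Decay of the second moment can drive a spike without pushing any eigenvalue past $2/\eta$. The crossing stage in the account of Bai et al. is therefore not a necessary condition for spikes with momentum, even on convex quadratics. The criterion becomes a guarantee once it includes a margin of order $(1-\beta_2)/(1-\beta_1)$. In the regime of Corollary 6.2, lowering $\beta_2$ makes the necessary margin larger.

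**Limitations.** (1) Our quadratics are worst-case constructions, and we do not claim that the mechanism is common in neural networks. (2) We do not know whether unbounded sub-threshold spikes exist at $(0.9,0.999)$. (3) Theorem 5.2 omits bias correction and does not control $\lambda_{\rm grad}$ or the dimension. (4) A factor of two remains between the bounds on $\delta^*$.

## A Proofs of Theoretical Results

Throughout the appendix, $\beta=\beta_1$.

### A.1 Proof of Proposition 4.1

Factoring out $e^{i\nu/2}$ gives $\arg(1+z)=\nu/2+\psi_0$ and $\arg F=\nu/2-\psi_1$. By (6), $W_ty_t=f(1+i\chi e^{i\Delta})y_t$. The second equation of (3) is therefore equivalent to
$$f(1+i\chi e^{i\Delta})=Z,\qquad Z:=\frac{1+z}{2F}=\tfrac12(1+q_+\cos\nu+iq_-\sin\nu),$$
and $\arg Z=\Psi$.

Condition (7) says that $e^{-i\Psi}(1+i\chi e^{i\Delta})$ is real, so this equation has a real solution $f$. Both $Z$ and $1+i\chi e^{i\Delta}$ have positive real part, so $f>0$.

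Real and imaginary parts give $f-f\chi\sin\Delta=\operatorname{Re}Z$ and $f\chi\cos\Delta=\operatorname{Im}Z$. Hence
$$f(1+\chi)=\operatorname{Re}Z+\operatorname{Im}Z\,\frac{1+\sin\Delta}{\cos\Delta},$$
which is (8). ∎

### A.2 Proof of Proposition 4.2

**Bounds on $\chi$.** We claim that
$$\tfrac12pr\le\chi\le2pr,\qquad\chi=(1+O(r))\tfrac12pr\quad\text{as }r\to0,\text{ uniformly in }p.\tag{9}$$
Let $\omega(\phi)=(1-r\cos\phi)^{-p}$. Integration by parts gives
$$\int_0^\pi\omega\cos\phi\,d\phi=pr\int_0^\pi\omega\,\frac{\sin^2\phi}{1-r\cos\phi}\,d\phi.$$
This proves the asymptotic formula. It also proves the upper bound, because $\sin^2\phi\le2(1-r\cos\phi)$.

For the lower bound, put $\omega_\pm(\phi)=\omega(\phi)\pm\omega(\pi-\phi)$ on $[0,\pi/2]$. Concavity of $\tanh$ gives
$$\omega_-/\omega_+=\tanh\bigl(p\operatorname{artanh}(r\cos\phi)\bigr)\ge pr\cos\phi.$$
Both $\omega_+$ and $\cos^2\phi$ decrease on $[0,\pi/2]$. Chebyshev's integral inequality then gives $\chi\ge pr\int\omega_+\cos^2\phi\big/\int\omega_+\ge pr/2$.

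With $B=\ln(1/\beta_2)$, we also have
$$p\kappa_2=\frac B4\cdot\frac{\kappa_2}{\operatorname{artanh}\kappa_2}.\tag{10}$$

**Part (i).** Take $q$ and $\nu_0$ from the table below, and let $\nu$ range over $[\nu_0,\pi/2]$. In each row $\kappa_2\le0.13$, so $0.99B/4\le p\kappa_2\le B/4$. On this range, $\Psi<\pi/2$ and
$$0\le\Delta-\Psi\le\psi_1+\psi_2,\qquad0\le\Delta\le\bar\Delta:=\kappa_2\cot\nu_0+2\kappa_1.$$

At $\nu_0$, use (9) and $\sin\Psi\le(\kappa_0+\kappa_1)\tan(\nu_0/2)$. The left side of (7) exceeds the right side if $R_1<R_2$, where
$$R_1=(\kappa_0+\kappa_1)(1-\cos\nu_0),\qquad R_2=\frac{0.99B}8\cos^2\Bigl(\kappa_1\tan\frac{\nu_0}2+\kappa_2\cot\nu_0\Bigr).$$
At $\pi/2$, the left side of (7) is at most $2p\kappa_2\le B/2$. The right side equals
$$R_3=\frac{\kappa_0+\kappa_1}{\sqrt{(1+\kappa_0^2)(1+\kappa_1^2)}}.$$

Both $B$ and $\kappa_2$ decrease in $\beta_2$. Evaluating each at its unfavorable endpoint gives bounds valid on the whole interval:

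| $\beta_2$ | $q$ | $\nu_0$ | $\kappa_2\le$ | $10^3R_1\le$ | $10^3R_2\ge$ | $B/2\le$ | $R_3\ge$ | $\bar\Delta\le$ | $w_*\le$ |
|---|---|---|---|---|---|---|---|---|---|
| $[.95,.99]$ | 1.01 | .19 | .0356 | 1.13 | 1.19 | .026 | .062 | .301 | .99931 |
| $[.90,.95]$ | 1.04 | .36 | .0917 | 5.89 | 5.93 | .053 | .091 | .388 | .9934 |
| $[.85,.90]$ | 1.05 | .49 | .1294 | 11.93 | 12.16 | .082 | .100 | .397 | .9788 |

By continuity, (7) has a root in $[\nu_0,\pi/2]$.

To obtain the last column, replace $\Delta$ in (8) by the tabulated bound on $\bar\Delta$. The resulting coefficient of $\sin\nu$ inside the bracket is below $0.16<\tan\nu_0$, and $q_+\ge1$. The expression thus decreases on $[\nu_0,\pi/2]$, and we evaluate it at $\nu_0$. Each row has $q^2>\rho$ and $w_*<w$.

**Part (ii).** Put $h=b/(8\delta)>a$ and $q=e^{(h-a)/2}$, so that $q^2>\rho$. Below, $o(1)$ refers to $C_\gamma\to\infty$ with $\gamma$ fixed, uniformly in $a$, $b$ and $\delta$.

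We have $h\le\sqrt\delta/(8C_\gamma^{3/2})=o(\sqrt\delta)$ and $b<8h$. Also $\kappa_0=\tanh(\frac12\ln q)$ and $\kappa_1=\tanh(\frac12\ln(q/\beta))$. Together with (10), this gives
$$\kappa_0+\kappa_1=(1+o(1))\tfrac h2,\qquad\kappa_2=O(h),\qquad p\kappa_2=(1+o(1))\,2h\delta.$$

Let $\nu$ range over the interval on which $\sin^2(\nu/2)/\delta\in[1-\gamma/2,1+\gamma/2]$. There $\sin^2(\nu/2)\le1-\gamma/2$, so $\sin\nu$ and $\tan(\nu/2)$ are both of order $\sqrt\delta$. Hence $r,\psi_0,\psi_1,\psi_2$ are all $o(1)$, and (9) yields
$$\frac{\chi\cos(\Delta-\Psi)}{\sin\Psi}=(1+o(1))\frac{h\delta/\sin\nu}{(h/2)\tan(\nu/2)}=(1+o(1))\frac{\delta}{\sin^2(\nu/2)}.$$
So (7) has a root in the interval.

Finally, $q_+-1=(q-1)(q-\beta)/(q(1+\beta))=O(h^2)$ and $q_-=O(h)$. At the root, (8) gives
$$w_*=1-\sin^2(\nu/2)+o(\delta)<1-(1-\gamma)\delta.\qquad∎$$

### A.3 Proof of Theorem 5.1

Fix a spiral from Proposition 4.1 with $q^2>\rho$ and $w_*<w$.

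**Step 1 (Finitely many coordinates).** Collect the integrands of (5) for $t=-1,\dots,T$ into one integrable function with values in $\mathbb R^{3(T+2)}$. After reweighting by the trace of its $t=0$ component, its integral is a positive multiple of an expectation. The expectation of an integrable random vector lies in the convex hull of its range. By Carathéodory's theorem for cones, there are at most $3T+6$ triples $(n_j,\phi_j,c_j)$, with $n_j,c_j>0$, such that
$$W_t=\sum_j\frac{n_je_{\phi_j}e_{\phi_j}^\top}{\sqrt{c_j\beta_2^t+U_t(\phi_j)}}\qquad(-1\le t\le T).\tag{11}$$

**Step 2 (An exact run).** Take $\varepsilon=0$ and $H=JJ^\top$, where $J$ has rows $J_j=\frac{2n_j}{\eta\kappa}e_{\phi_j}$. Since $W_0\succ0$, the matrix $J$ has rank two. Choose
$$J^\top\theta_0=x_0,\qquad m_{-1}=-\kappa Jy_{-1},\qquad v_{-1,j}=|J_j|^2\bigl(c_j/\beta_2+U_{-1}(\phi_j)\bigr).$$
Suppose the run follows the spiral up to a time $t\le T$. Then $v_{t,j}=|J_j|^2(c_j\beta_2^t+U_t(\phi_j))$, so $\frac{\eta\kappa}2J^\top D_tJ$ is the matrix (11). By Proposition 4.1, the run follows the spiral at time $t+1$ too. Thus $L(\theta_t)=\frac12q^{2t}$ and $w_t=w_*$ for $0\le t\le T$.

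**Step 3 (Gradient-directional curvature).** Append one row to $J$ so that the $2\times2$ matrix $J^\top J$ is a multiple of the identity. Start the new parameter at zero, keep $m_{-1}=-\kappa Jy_{-1}$, and let the new entry of $v_{-1}$ tend to infinity. In the limit the new parameter does not move and $W_t$ is unchanged. Since $g_t=\pm Jx_t$, the limit satisfies
$$\tfrac\eta2\lambda_{\rm grad}(\hat H_t)=x_t^\top W_tx_t/|x_t|^2\le w_*.$$
Fix a finite value of that entry for which all the required strict inequalities hold.

**Step 4 (Perturbation).** These finitely many inequalities involve continuous functions of $H$, the start, $\varepsilon$ and the bias-correction factors. They therefore persist for $H=JJ^\top+\lambda I$ with small $\lambda>0$, for small $\varepsilon$, and for correction factors near 1. The start is strictly admissible, because
$$m_{-1}^\top H^{-1}m_{-1}\le\kappa^2|y_{-1}|^2=\frac{(1-\beta)^2}{|z+\beta|^2}<1\le\theta_0^\top H\theta_0.$$
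The scaling $(H,m,v,\varepsilon)\mapsto(\Lambda H,\Lambda m,\Lambda^2v,\Lambda\varepsilon)$ preserves $\theta_t$, $\hat H_t$ and admissibility. This gives every $\varepsilon>0$. ∎

If $\beta_2>\beta^2$, Cauchy–Schwarz over the infinite past of the spiral gives $|m_{-1,j}|\le M|J_j|\sqrt{U_{-1}(\phi_j)}$. The appended coordinate has an arbitrarily large second moment. So this start meets the moment condition of Theorem 6.1(iii).

### A.4 Proof of Theorem 5.2

We add two decaying components to the planar construction. A *driver* launches the spiral at a chosen time, and a *primer* writes the old contributions into $v$. It suffices to obtain the growth during the last quarter of a spiral of length $T$, for all large $T$.

**Step 1 (An idealized system).** Given $A\succ0$, vectors $k_j$ and weights $n_j>0$, consider (3) with
$$W_t=A+\sum_j\frac{n_jk_jk_j^\top}{\sqrt{V_{t,j}}},\qquad V_{t,j}=\beta_2V_{t-1,j}+b\,(k_j^\top x_t)^2.\tag{12}$$
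Start from $y=0$ and $V=0$, and assume that every $V_{t,j}$ is positive from the first step on. We claim that every finite run of this system is a limit of rescaled Adam runs from zero moments.

Write $A=\sum_l\ell_l\ell_l^\top$ and let $\Lambda$ be a large integer. Give $J$ the rows $2\Lambda n_jk_j/(\eta\kappa)$, together with $\Lambda^4$ copies of each row $\Lambda^{-2}\sqrt{2\varepsilon/(\eta\kappa)}\,\ell_l$. Since $A\succ0$, the map $J^\top$ is onto. In the variable $x_t=(-1)^tJ^\top\theta_t/\Lambda$, Adam obeys (3) with
$$W_t=\sum_l\frac{\ell_l\ell_l^\top}{1+O(\Lambda^{-1})}+\sum_j\frac{n_jk_jk_j^\top}{\sqrt{V_{t,j}}+O(\Lambda^{-2})}$$
along bounded histories. Induction on $t$ proves the claim as $\Lambda\to\infty$.

Adding a small multiple of $I$ to $JJ^\top$ preserves finitely many strict inequalities. It is therefore enough to prove the theorem for (12). We shift time so that the run starts at $t=-s$, with $s$ large.

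**Step 2 (The planned planar motion).** Let $W_t^\circ$ be the matrices (11) for $-1\le t\le T$, and put $W_t^\circ=\beta_2^{-(t+1)/2}W_{-1}^\circ$ for $t<-1$. All have norm at most $w_*$.

From now on $x_t,y_t$ denote the planar components. We plan $x_t=y_t=0$ for $t<0$, and
$$x_t=z^t,\qquad y_t=Fz^t-(-\beta)^{t+1}F/z\qquad(t\ge0).$$
This satisfies the first equation of (3). The defect in the second equation is
$$f_t=\tfrac12(x_{t+1}+x_t)-W_t^\circ y_t.$$
It vanishes for $t<-1$, equals $\frac12$ at $t=-1$, and equals $(-\beta)^{t+1}W_t^\circ(F/z)$ for $t\ge0$. Thus $|f_t|\le C\beta^t$ and $|y_t|\le Cq^t$. In Steps 2 and 3, $C$ is independent of $s$ and $T$.

**Step 3 (The driver supplies the defect).** Put $n=s+T+2$ and $\omega_l=\pi l/n$ for $1\le l<n$. Define
$$\Omega=\operatorname{diag}\Bigl(\frac12+\frac{\sqrt\beta\cos\omega_l}{1+\beta}\Bigr),\qquad u=n^{-1/2}(1,\dots,1)^\top,$$
$$\sigma=(\sqrt\beta/q)^{T/2},\qquad K=2/(1-\bar w).$$
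The driver has position and momentum $X_t,Y_t\in\mathbb C^{n-1}$, viewed as two real copies. On the planar and driver components, let
$$A=\begin{pmatrix}K\sigma^2&\sigma u^\top\\ \sigma u&\Omega\end{pmatrix}.$$
The spectrum of $\Omega$ lies in $[1-\bar w,\bar w]$ and $|u|\le1$. Taking a Schur complement shows that this matrix is positive definite.

The planned motion satisfies the planar equation exactly when
$$u^\top Y_t=f_t/\sigma-K\sigma y_t\qquad(-s\le t\le T).\tag{13}$$
For $\tilde Y_t=\beta^{-t/2}Y_t$, the driver equations read
$$\tilde Y_{t+1,l}+\tilde Y_{t-1,l}=2\cos\omega_l\,\tilde Y_{t,l}+2(1+\beta)\beta^{-(t+1)/2}\sigma u_ly_t,\qquad\tilde Y_{-s-1}=0.$$
The particular solution with $\tilde Y_{-s}=0$ vanishes for $t\le0$. Since $|\sin k\omega/\sin\omega|\le k$, its norm for $t\le T$ is at most $CT^2\sigma(q/\sqrt\beta)^T=CT^2/\sigma$.

By choosing $X_{-s}$, we may add any homogeneous solution $\alpha_l\sin(\omega_l(t+s+1))$. The matrix $\sqrt{2/n}\,(\sin(\pi kl/n))_{1\le k,l<n}$ is orthogonal. So the homogeneous solution can contribute any sequence to $(u^\top\tilde Y_t)_{-s\le t\le T}$, with $|\alpha|$ equal to $\sqrt2$ times the Euclidean norm of that sequence.

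The sequence required by (13) has at most $T+2$ nonzero entries, each of size at most $CT^2/\sigma$. Hence (13) can be met with $|\tilde Y_t|\le CT^3/\sigma$. Since $(1+\beta)X_t=Y_t+\beta Y_{t-1}$,
$$|X_t|\le CT^3(\sqrt\beta/q)^{\,t-T/2}\,q^t\qquad(0\le t\le T).\tag{14}$$

**Step 4 (The primer supplies the second moments).** Now fix $T$ and let $s\to\infty$. Add one real component $\xi_t$, on which $A$ equals $\frac12$ and has no coupling. Put
$$\tau=(\beta/\beta_2)^{s/4}\to0,\qquad c_j'=c_j+\beta_2U_{-1}(\phi_j).$$
For each triple in (11), use the two vectors $(e_{\phi_j},0,\pm\tau\sqrt{c_j'})$ in (12), each with weight $n_j/2$. Start the planar component at zero and the driver as in Step 3. Start the primer at $\xi_{-s}=\tau\Xi\beta^{-s/2}$, with a constant $\Xi>0$ chosen below.

While the planar component is zero, both members of a pair have second moment $c_j'P_t$, where
$$P_t=\tau^2b\sum_{l=-s}^t\beta_2^{t-l}\xi_l^2\ \ge\ b\,\Xi^2\beta_2^t.$$
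Their cross terms in $W_t$ cancel. By (13), the planar component therefore stays exactly zero through $t=-1$, and $x_0=1$.

During this period the primer's entry of $W_t$ is $\frac12+O(\tau^2\beta_2^{-t/2})$. The errors sum to $O(\tau^2)$ over $t\le-1$. With entry exactly $\frac12$, the primer's momentum multiplied by $\beta^{-t/2}$ obeys $\upsilon_{t+1}=-\upsilon_{t-1}$, which is a rotation of $(\upsilon_t,\upsilon_{t-1})$. The discrete Gronwall inequality gives, uniformly for $-s\le t\le0$,
$$\xi_t=\tau\Xi\beta^{t/2}\bigl(\pi_{t+s}+O(\tau^2)\bigr),$$
where $(\pi_l)_{l\ge0}$ repeats the values $1,\sqrt\beta,-1,-\sqrt\beta$. Consequently
$$\beta_2^{-t}P_t=b\,\Xi^2\sum_{l=0}^{t+s}(\beta/\beta_2)^l\bigl(\pi_l+O(\tau^2)\bigr)^2\qquad(t\le-1).$$
Since $\beta<\beta_2$, we can choose $\Xi$ with $b\,\Xi^2\sum_{l\ge0}(\beta/\beta_2)^l\pi_l^2=1$. Then $\beta_2^{-t}P_t\to1$ for each fixed $t\le-1$, and this quantity is uniformly bounded away from zero.

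For $t\le-1$, the sum in (12) has planar block $(\beta_2^{-t}P_t)^{-1/2}W_t^\circ$. It converges to $W_t^\circ$ uniformly in $t$, because $W_t^\circ\to0$ as $t\to-\infty$.

**Step 5 (Conclusion).** As $s\to\infty$, the primer's position and momentum at time 0 tend to zero, and $V_{-1,j}\to c_j/\beta_2+U_{-1}(\phi_j)$. These are the second moments of the spiral.

Induction over $0\le t\le T$ shows that the difference between the actual and planned runs tends to zero. The estimates do not depend on the driver's dimension, since the driver enters linearly through matrices of bounded norm. Therefore
$$\max_{-s\le t\le T}\lambda_{\max}(W_t)\le\max\{w_*,\bar w\}+\sigma+K\sigma^2+o(1).$$
The planned loss is $\frac12(q^{2t}+|X_t|^2)$ for $t\ge0$. By (14), $|X_t|/q^t\to0$ as $T\to\infty$, uniformly in $s$ and in $t\in[3T/4,T]$.

Choose first $T$, then $s$, then $\Lambda$ large. The level stays below $w$ throughout. At each step within $[3T/4,T]$, the loss grows by a factor greater than $\rho$. ∎

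### A.5 Proofs of Theorem 6.1 and Corollary 6.2

**An energy identity.** Use (3) with $J=H^{1/2}$, and put $S_t=W_t^{-1}-I\succeq0$. Since $v_{t+1}\ge\beta_2v_t$,
$$S_t\preceq S_{t+1}+\mu(I+S_{t+1}).\tag{15}$$
Let $\zeta_t=y_t-x_t$, $u=\frac12(x_{t+1}+x_t)$ and $h=\frac12(x_{t+1}-x_t)$. By (3),
$$\zeta_t=h+S_tu,\qquad\zeta_{t+1}=\beta\tilde\zeta,\qquad\tilde\zeta:=h-S_tu.$$
For $\lambda\ge0$ with $S_t+\lambda I\succ0$, write $\|\xi\|_t^2=\xi^\top(S_t+\lambda I)^{-1}\xi$. Define
$$E_t=|x_t|^2+\|\zeta_t\|_t^2,\qquad\tilde E_t=|x_{t+1}|^2+\|\tilde\zeta\|_t^2.$$
Expanding the squares gives
$$\tilde E_t-E_t=4\lambda\,h^\top(S_t+\lambda I)^{-1}u.\tag{16}$$
Also $2L(\theta_T)\le E_T$, and admissibility gives $|\zeta_0|=\beta|x_0-y_{-1}|\le2|x_0|/\kappa$.

**Part (i).** Take $\lambda=0$, so that $\tilde E_t=E_t$. The margin gives $I+S_{t+1}\preceq S_{t+1}/\delta$. By (15), $S_{t+1}^{-1}\preceq(1+\mu/\delta)S_t^{-1}$. Hence
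$$E_{t+1}\le\max\{1,\beta^2(1+\mu/\delta)\}\,E_t.$$
Since $S_0\succeq\delta I$, we have $E_0\le(1+4/(\kappa^2\delta))|x_0|^2$, and (i) follows.

**Part (ii).** Take $\lambda=\mu^{2/3}<1$. Since $h=\frac12(\zeta_t+\tilde\zeta)$, the right side of (16) is at most
$$4\sqrt\lambda\,\|h\|_t|u|\le\sqrt\lambda\,(2\|h\|_t^2+2|u|^2)\le\sqrt\lambda\,(E_t+\tilde E_t).$$
By (15), $S_t+\lambda I\preceq(1+\mu/\lambda)(S_{t+1}+\lambda I)$. Therefore
$$E_{t+1}\le\Bigl(1+\frac\mu\lambda\Bigr)\frac{1+\sqrt\lambda}{1-\sqrt\lambda}\,E_t.$$
Together with $E_0\le(1+4/(\kappa^2\lambda))|x_0|^2$, this proves (ii).

**Part (iii).** Put $\ell_t=|x_t|$ and $h_j=\sqrt{H_{jj}}$. Then $|g_{t,j}|\le h_j\ell_t$. Admissibility and the monotonicity of $\ell_t$ give $|m_{t,j}|\le h_j\ell_t$. By Cauchy–Schwarz, each update also preserves $|m_{t,j}|\le M\sqrt{v_{t,j}}$, since $\beta^2M^2/\beta_2+a^2/b=M^2$. The triangle inequality in the $H$-norm now yields
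$$\sqrt\rho-1\le\frac{\ell_{t+1}-\ell_t}{\ell_t}\le\sum_{j=1}^d\min\Bigl\{\frac{\eta h_j^2}{\sqrt{v_{t,j}}},\ \frac{\eta Mh_j}{\ell_t}\Bigr\}.\tag{17}$$

The diagonal entries of $\frac{\eta\kappa}2D_t^{1/2}HD_t^{1/2}$ are at most $w_t\le1$. So $\sqrt{v_{t,j}}\ge\sigma_j:=\eta\kappa h_j^2/2$. Let $t_j$ be the last time in $[0,T]$ with $h_j\ell_t\le\sigma_j/2$, or $-1$ if there is none.

- For $0\le t\le t_j$, we have $\sigma_j^2\le v_{t_j,j}\le\beta_2^{t_j-t}v_{t,j}+\sigma_j^2/4$. The first term in the minimum is then at most $(3/\kappa)\beta_2^{(t_j-t)/2}$.
- For $t>t_j$, we have $\ell_t>\rho^{(t-t_j-1)/2}\eta\kappa h_j/4$. The second term is then at most $(4M/\kappa)\rho^{-(t-t_j-1)/2}$.

Summing (17) over $0\le t<T$ gives
$$(\sqrt\rho-1)\,T\le\frac d\kappa\Bigl(\frac3{1-\sqrt{\beta_2}}+\frac{4M}{1-\rho^{-1/2}}\Bigr).\qquad∎$$

**Proof of Corollary 6.2.** In this regime $a=o(b^{1/3})$, so $a\to0$. Theorem 6.1(i) gives $\delta^*\le\delta_{\rm safe}=(1+o(1))\,b/(4a)$. Theorem 6.1(ii), with $T\to\infty$, gives $\rho^*\le1+O(b^{1/3})$.

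For the lower bounds, combine Proposition 4.2(ii) with Theorem 5.1. For fixed $\gamma$, the choice $\delta=(1-\gamma)\min\{1,b/(8a)\}$ is eventually allowed. It gives
$$\delta^*\ge(1-\gamma)^2\min\{1,b/(8a)\},$$
and $\gamma$ is arbitrary. The choice $\gamma=\frac12$ and $\delta=C_{1/2}\,b^{2/3}$ is also eventually allowed. It gives
$$\rho^*\ge1+\frac{b^{1/3}}{8C_{1/2}}-a=1+\Omega(b^{1/3}).\qquad∎$$
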